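\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Two Camps Suffice: A Short Proof of NP-Hardness for the Open-Source AI Race}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Camps Suffice}
\institute{}
\maketitle

\begin{abstract}
Mladenovic, Courville and Gidel recently modeled open-sourcing in the AI race as a game in which each team compares its progress with that of its best competitor. Their main theorem states that, with binary actions, it is NP-hard to decide whether there is a non-trivial pure Nash equilibrium, that is, one in which some team opens its model. We give a short proof by reduction from Subset Sum. The players form two camps, opening a model helps only the opposite camp, and the equilibria are exactly the profiles in which the camps are tied. We add two independent observations. A pure equilibrium, possibly the trivial one, always exists, so the word ``non-trivial'' cannot be dropped from the theorem. And although our reduction uses large integers, a repaired form of the original one gives hardness for polynomially bounded integer parameters of either sign.
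\end{abstract}

\section{Introduction}

A team that releases an AI model receives help from the community, but it also helps its rivals. Mladenovic, Courville and Gidel~\cite{mcg} capture this tension in a winner-takes-all game, and ask whether a given race has a stable outcome in which at least one team is open. Their Theorem~1 states that this question is NP-hard.

Their argument reduces from 3-SAT. It uses three kinds of players, a threshold and a small perturbation, and it analyzes which competitor leads before and after a deviation. In this work we show that comparing two sums is enough.

\medskip\noindent\textbf{Our assumptions:}

We use the discrete model of~\cite{mcg} unchanged, with at least two players. In computational statements the parameters are rational numbers written in binary. The only outside fact used in the main proof is the NP-hardness of Subset Sum.

\medskip\noindent\textbf{Our contributions:}

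Our main contribution is a simpler proof of the hardness theorem (Theorem~\ref{thm:main}). One rule defines the gains of all players, and one observation describes all equilibria: if two camps are tied, nobody can do better, and otherwise a member of the trailing camp gains by closing its model. The reduction needs no community gains, no head starts and no negative parameters.

Two short propositions complement the theorem, and neither is used in its proof. The authors of~\cite{mcg} suggest extending hardness to the existence of an arbitrary pure equilibrium. Proposition~\ref{prop:exist} rules this out by showing that one always exists. Proposition~\ref{prop:small} addresses the fact that Subset Sum yields hardness only for numbers written in binary. The theorem of~\cite{mcg} does not bound the parameters, but its construction can be repaired to give hardness for small signed integers, and we record how.

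\section{Related Work}

\noindent\textbf{AI Race Related Work}

The model and the hardness statement are due to~\cite{mcg}, which contains the only earlier argument for it that we know of. As printed, that argument has a gap, which we describe before Proposition~\ref{prop:small}. The same paper proves that pure equilibria exist when actions are continuous, using a fixed-point theorem.

\medskip\noindent\textbf{Equilibrium Complexity Related Work}

Gottlob, Greco and Scarcello~\cite{ggs} show that deciding the existence of a pure equilibrium is NP-hard in succinctly described games. Gilboa and Nisan~\cite{gn} prove hardness for non-trivial pure equilibria of public goods games on graphs, which is the analogous question for different payoffs. Encoding a number-packing problem in the equilibria of a game is a familiar idea from load balancing; see Fotakis et al.~\cite{fkkms}. Our reduction is in that tradition, but relies on none of these results.

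\medskip\noindent\textbf{Potential Games Related Work}

Proposition~\ref{prop:exist} applies the potential method of Monderer and Shapley~\cite{ms} with a lexicographic tie-break, a standard device studied by Harks, Klimm and M\"ohring~\cite{hkm}. For symmetric two-player games, Duersch, Oechssler and Schipper~\cite{dos} obtain pure equilibria for relative payoffs from additive separability.

\section{Model}\label{sec:model}

There are $k\ge2$ players. Player $i$ is either \emph{closed} ($a_i=0$) or \emph{open} ($a_i=1$). It starts at a baseline $d_i$, and by opening it adds $\delta_i$ to its own position and $\Delta_{ij}$ to the position of each $j\ne i$. At a profile $\mathbf a\in\{0,1\}^k$, its position and its utility are
\[
\mu_i(\mathbf a)=d_i+\delta_i a_i+\sum_{j\ne i}\Delta_{ji}a_j,
\qquad
u_i(\mathbf a)=\mu_i(\mathbf a)-\max_{j\ne i}\mu_j(\mathbf a).
\]
A profile is a \emph{pure Nash equilibrium} if no player can strictly increase its utility by changing only its own action. It is \emph{non-trivial} if $\mathbf a\ne\mathbf 0$.

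\section{Nash Equilibrium - Discrete Actions}

We first explain why the question concerns non-trivial equilibria. A reader interested only in the hardness proof can go directly to Section~\ref{sec:hard}.

\subsection{Existence of a Pure Nash Equilibrium}

\begin{proposition}[Existence]\label{prop:exist}
For all real values of the parameters, the game of Section~\ref{sec:model} has a pure Nash equilibrium, possibly the trivial one.
\end{proposition}

\begin{proof}
Define
\[
P(\mathbf a)=\sum_j\delta_ja_j-\max_j\mu_j(\mathbf a),
\qquad
L(\mathbf a)=\max_j u_j(\mathbf a).
\]
Since $\min(u_i,0)=\mu_i-\max_j\mu_j$, the difference $P-\min(u_i,0)=\sum_j\delta_ja_j-\mu_i$ does not depend on $a_i$.

Among the profiles maximizing $P$, choose $\mathbf a$ maximizing $L$, and suppose that player $i$ has a profitable deviation. If $u_i(\mathbf a)<0$, the deviation strictly increases $\min(u_i,0)$ and hence $P$, a contradiction. If $u_i(\mathbf a)\ge0$, it leaves $P$ unchanged. In this case $i$ has a highest position at both profiles, so all other utilities are at most $0$ and $L=u_i$ at both. Thus $L$ strictly increases, again a contradiction.\qed
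\end{proof}

\subsection{Complexity of Finding a Non-Trivial Pure Nash Equilibrium}\label{sec:hard}

\begin{theorem}[Hardness]\label{thm:main}
Deciding whether the game of Section~\ref{sec:model} has a non-trivial pure Nash equilibrium is NP-hard. This holds even if all $\delta_i$ and $d_i$ are zero and all $\Delta_{ij}$ are nonnegative integers, written in binary.
\end{theorem}

\begin{proof}
\textbf{Subset Sum Problem:}
Given positive integers $w_1,\dots,w_n$ and $t$ in binary, it is NP-hard to decide whether $\sum_{i\in I}w_i=t$ for some $I\subseteq\{1,\dots,n\}$ (see \cite{karp} and \cite[Problem SP13]{gj}). We may assume $n\ge2$, since appending the number $t+1$ does not change the answer.

\medskip\noindent\textbf{Game Construction:}
Put $w_{n+1}=t$ and $w_{n+2}=1+w_1+\dots+w_n$. The players form two camps, $A=\{1,\dots,n\}$ and $B=\{n+1,n+2\}$. Set $\delta_i=d_i=0$ and
\[
\Delta_{ij}=
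\begin{cases}
w_i&\text{if $i$ and $j$ are in different camps,}\\
0&\text{otherwise.}
\end{cases}
\]
This takes polynomial time. Write $x=\sum_{i\in A}w_ia_i$ and $y=\sum_{i\in B}w_ia_i$. Every member of $A$ has position $y$, and every member of $B$ has position $x$. Each player has a competitor in both camps, so its best competitor has position $\max(x,y)$. Hence
\[
u_i=\min(0,\,y-x)\quad(i\in A),
\qquad
u_i=\min(0,\,x-y)\quad(i\in B).
\]

\noindent\textbf{Equilibria Are Ties:}
If $x=y$, every player has utility $0$, the largest possible value, so the profile is an equilibrium. If $x>y$, then $x>0$, so some $i\in A$ is open. By closing, it raises its utility from $y-x$ to $\min(0,\,y-x+w_i)>y-x$. The case $y>x$ is symmetric. The non-trivial equilibria are therefore exactly the profiles with $x=y>0$.

\medskip\noindent\textbf{Direction ($\Rightarrow$):}
If $\sum_{i\in I}w_i=t$, opening exactly the players in $I\cup\{n+1\}$ gives $x=y=t>0$.

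\medskip\noindent\textbf{Direction ($\Leftarrow$):}
Suppose $x=y>0$. Player $n+2$ is closed, because $y=x<w_{n+2}$. Hence $y=t$, and the weights of the open players in $A$ sum to $t$.\qed
\end{proof}

A profile can be verified by testing its $k$ deviations, so the problem is NP-complete. The zero gains are not essential. Adding $1$ to every $\delta_i$ and every $\Delta_{ij}$ raises all positions by $\sum_ja_j$ and changes no utility. Hardness thus persists when every release strictly advances every team.

\medskip\noindent\textbf{Hardness with Small Parameters}

The proof of the main theorem is complete, and we now return to the construction of~\cite{mcg}. There, the actions of the clause players and of the switch player enter no position. For an unsatisfiable formula, the profile in which only the switch player is open is then a non-trivial equilibrium, contrary to what the reduction requires. The remedy is to make opening costly for the auxiliary players. The next proof is their reduction with this repair, with the switch player removed and the constants rescaled. Its idea belongs to~\cite{mcg}.

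\begin{proposition}[Small Parameters]\label{prop:small}
Deciding whether the game of Section~\ref{sec:model} has a non-trivial pure Nash equilibrium is NP-hard when all parameters are integers, of either sign, of absolute value at most $3k$.
\end{proposition}

\begin{proof}
We reduce from 3-SAT~\cite{karp}. Take a nonempty formula and add an unused variable. There are then $n\ge2$ variables, and if the formula is satisfiable, it has a nonzero satisfying assignment. Create a player $i$ for each variable and a player $C$ for each clause. Let $s=a_1+\dots+a_n$, and let $f_C$ be the number of true literals of $C$ under $(a_1,\dots,a_n)$, which is an affine function. Set
\[
\mu_i=0,\qquad \mu_C=s-nf_C-a_C.
\]
All coefficients have absolute value at most $3n+1\le3k$.

The action $a_C$ occurs only in $\mu_C$, so closing is strictly dominant for clause players, and we may fix them closed. A satisfied clause then has position at most $0$, and a violated one has position $s$. Each variable player therefore has utility $0$ if the assignment is satisfying and $-s$ otherwise. So every satisfying assignment gives an equilibrium. A nonzero assignment that is not satisfying does not, since an open variable player obtains at least $-(s-1)$ by closing. The non-trivial equilibria thus correspond exactly to the nonzero satisfying assignments.\qed
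\end{proof}

\section{Discussion}

In the discrete race a stable outcome always exists, but deciding whether one involves any openness is NP-hard. The difficulty is already present when two camps exchange results, because stability then requires the exchange to balance exactly.

The two-camp games themselves can be solved in pseudo-polynomial time, by listing the sums that each camp can reach, so large numbers are necessary for that construction unless $\mathrm{P}=\mathrm{NP}$. Also, Proposition~\ref{prop:exist} gives no efficient way to find the equilibrium that it guarantees. We do not determine the complexity of that search problem.

\end{document}
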